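# Linear Multi-Task Bounds by Reduction to a Single Feature

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Maurer's dimension-free margin bound for multi-task learning with a shared linear preprocessor, and of its sample-based version. A Gaussian average replaces the preprocessor by a single vector. The remaining problem is settled by the same scalar lemma that removes the margin loss. The complexity estimate needs only second moments and never compares one task with another. The original constants are retained, and the Hilbert-Schmidt norm of the covariance is replaced by its operator norm, which is never larger.

**Keywords:** multi-task learning, margin bounds, Rademacher complexity

## 1. Introduction

Tasks that share a representation of their inputs also share the cost of estimating it. Baxter (2000) and Ando and Zhang (2005) made this precise for general function classes. For linear representations Maurer (2006a) proved a bound that does not involve the dimension of the input space. Our aim is a simpler proof of that bound.

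The smallest case suggests what to expect. Suppose that the representation is a single feature $x\mapsto\langle u,x\rangle$, and that each of $m$ tasks, with $n$ examples apiece, only chooses a coefficient for it. The vector $u$ is fitted to all $mn$ examples, at a cost of order $1/\sqrt{mn}$. Each coefficient is fitted to $n$ scalar observations, at an average cost of order $\sqrt{\lambda/n}$, where $\lambda$ bounds the second moment of the feature. We will see that general preprocessors of unit Hilbert-Schmidt norm have at most $\sqrt{\pi/2}$ times the complexity of this case.

Let $H$ be a real separable Hilbert space. Task $l\in\{1,\dots,m\}$ is a random pair $(X^l,Y^l)\in H\times\{-1,1\}$ with $\|X^l\|\le1$. The sample consists of $mn$ independent examples $(X^l_i,Y^l_i)$, where $1\le i\le n$ and $(X^l_i,Y^l_i)$ is distributed as $(X^l,Y^l)$. For an operator $T$ and vectors $\mathbf v=(v^1,\dots,v^m)$, the average error and the empirical margin error are

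$$
\mathrm{er}(\mathbf v,T)=\frac1m\sum_{l}\Pr\{\mathrm{sign}\langle TX^l,v^l\rangle\ne Y^l\},
\qquad
\hat{\mathrm{er}}_\gamma(\mathbf v,T)=\frac1{mn}\sum_{l,i}\phi_\gamma\big(Y^l_i\langle TX^l_i,v^l\rangle\big),
$$

where $\phi_\gamma(t)=\min\{1,\max\{0,1-t/\gamma\}\}$. The total covariance $C$ is the positive operator with

$$
\langle Cu,u\rangle=\frac1m\sum_l E\langle u,X^l\rangle^2 .
$$

We write $\|\cdot\|_\infty$ for the operator norm and $\|\cdot\|_{HS}$ for the Hilbert-Schmidt norm.

**Theorem 1** *For $\delta\in(0,1)$ the following event has probability greater than $1-\delta$. Whenever $\|v^1\|,\dots,\|v^m\|\le1$, $T$ is a bounded symmetric operator with $\|T\|_{HS}\ge1$, and $\gamma\in(0,1)$,*

$$
\mathrm{er}(\mathbf v,T)\le\hat{\mathrm{er}}_\gamma(\mathbf v,T)
+\frac{8\|T\|_{HS}}{\gamma\sqrt n}\sqrt{\|C\|_\infty+\frac1m}
+\sqrt{\frac{\ln\frac{4\|T\|_{HS}}{\delta\gamma}}{2nm}} .
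$$

Since $\|C\|_\infty\le\|C\|_{HS}$, this contains Theorem 1 of Maurer (2006a), which is the same statement with $\|C\|_{HS}$.

There is also an observable version. Let $\hat C(\mathbf X)$ be the $mn\times mn$ Gramian with entries $\langle X^l_i,X^r_j\rangle$.

**Theorem 2** *Theorem 1 remains true if its inequality is replaced by*

$$
\mathrm{er}(\mathbf v,T)\le\hat{\mathrm{er}}_\gamma(\mathbf v,T)
+\frac{8\|T\|_{HS}}{\gamma\sqrt n}\sqrt{\frac{\|\hat C(\mathbf X)\|_\infty}{mn}+\frac1m}
+\sqrt{\frac{9\ln\frac{8\|T\|_{HS}}{\delta\gamma}}{2nm}} .
$$

This contains Maurer's Theorem 2, which has the Frobenius norm of the Gramian. His Theorems 13 and 15 give variants with a leading factor near 2, or with a different norm of $T$. These can be numerically smaller than the bounds above, and we do not reprove them.

The original proof develops a calculus of rank-one operators and operator-valued expectations. It then estimates an inner product for every pair of tasks through fourth-order moments of Rademacher variables, and applies a stratification lemma twice. Here the operator calculus is replaced by a one-line Gaussian average. The pairwise estimates are replaced by a second use of symmetrization and contraction, which are already needed for the loss. One geometric series replaces both stratifications. The only theorem we quote without proof is the bounded difference inequality.

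Later work on related classes uses further machinery. Maurer (2006b) uses Hölder's inequality for Schatten norms, and Kakade et al. (2012) use strong convexity of matrix regularizers. Maurer and Pontil (2013) obtain $\|C\|_\infty$ for a larger, trace-norm class from matrix concentration inequalities, with a term of order $\ln(mn)/m$ in place of $1/m$. Maurer et al. (2014) have a bound of the above form that covers a single feature, and they treat subspaces by covering numbers. Maurer and Pontil (2016) use a chain rule for Gaussian averages, which brings in unspecified constants and the dimension of the representation.

Our ingredients are known. Lemma 3 is a form of the little Grothendieck inequality with its classical Gaussian proof (see Pisier 2012), and it is equivalent to the $\pi/2$ theorem of Nesterov (1998). Hopkins (2020) and Cherapanamjeri et al. (2019) combine that theorem with a bound on the $2\to1$ norm of a random matrix to analyze semidefinite programs for mean estimation. The proof of Theorem 7 takes the same two steps. Our contribution is to observe that the multi-task Rademacher average is the same quantity, and that this route gives Maurer's theorems, strengthened and with their constants.

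Section 2 reduces operators to vectors, and Section 3 states the probabilistic tools. Section 4 bounds the complexity, Section 5 proves the two theorems, and Section 6 gives an example. The appendix proves the symmetrization and contraction lemma.

## 2. Hilbert-Schmidt Operators

Recall that $\|T\|_{HS}^2=\sum_k\|Te_k\|^2$ for any orthonormal basis $(e_k)$. For $\mathbf w=(w_1,\dots,w_m)\in H^m$ put

$$
M(\mathbf w)=\sup_{\|u\|\le1}\sum_l|\langle u,w_l\rangle| .
$$

We need one fact about preprocessors.

**Lemma 3** *If $T$ is symmetric and $\|T\|_{HS}\le1$, then $\sum_l\|Tw_l\|\le\sqrt{\pi/2}\;M(\mathbf w)$.*

**Proof** Let $e_1,\dots,e_d$ be an orthonormal basis of the span of the $Tw_l$, and let $U=\sum_k g_kTe_k$ with independent standard normal $g_k$. Then $E\|U\|^2=\sum_k\|Te_k\|^2\le1$. The variable $\langle U,w_l\rangle=\sum_kg_k\langle e_k,Tw_l\rangle$ is centered normal with variance $\|Tw_l\|^2$. Therefore

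$$
\sqrt{2/\pi}\,\sum_l\|Tw_l\|=E\sum_l|\langle U,w_l\rangle|\le M(\mathbf w)\,E\|U\|\le M(\mathbf w).\qquad\blacksquare
$$

## 3. Random Functions and General Bounds

The letter $\sigma$, with any index, denotes a uniform random sign independent of everything else. All suprema in our applications are of continuous functions on separable metric spaces. They can be restricted to countable dense sets and are therefore measurable.

**Definition 4** *The (unnormalized) Rademacher average of a family $f=(f_1,\dots,f_N)$ of bounded real functions on a set $\Theta$ is*

$$
R(f)=E_\sigma\sup_{\theta\in\Theta}\sum_j2\sigma_jf_j(\theta).
$$

The next lemma is the standard pair of symmetrization and contraction inequalities (see Ledoux and Talagrand 1991). The appendix derives both from one identity.

**Lemma 5** *(i) If $f_1,\dots,f_N$ are independent, uniformly bounded random functions, then*

$$
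E\sup_\theta\sum_j\big(f_j(\theta)-Ef_j(\theta)\big)\le E\,R(f),
$$

*and the same holds with the differences reversed.*

*(ii) If $\psi:\mathbb R\to\mathbb R$ is $L$-Lipschitz, then $R(\psi\circ f)\le L\,R(f)$ for every fixed family $f$, where $\psi\circ f=(\psi\circ f_j)_j$.*

We also use the bounded difference inequality (McDiarmid 1998).

**Theorem 6** *Let $F$ be a measurable function of $N$ independent random variables that changes by at most $c$ when one of them is altered. Then $\Pr\{F>EF+t\}\le\exp\big(-2t^2/(Nc^2)\big)$ for all $t>0$.*

## 4. The Rademacher Complexity of a Shared Preprocessor

From now on $\Theta$ is the set of pairs $(\mathbf v,T)$ with all $\|v^l\|\le1$, $T$ symmetric and $\|T\|_{HS}\le1$. The family $f$ consists of the $mn$ margins

$$
f^l_i(\mathbf v,T)=Y^l_i\langle TX^l_i,v^l\rangle .
$$

The following estimate does not require identical distributions within a task. In particular it applies to a fixed sample.

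**Theorem 7** *Let the examples be independent, with $\|X^l_i\|\le1$, and put*

$$
\lambda=\sup_{\|u\|\le1}\frac1{mn}\sum_{l,i}E\langle u,X^l_i\rangle^2 .
$$

*Then*

$$
\frac{E\,R(f)}{mn}<\frac6{\sqrt n}\sqrt{\lambda+\frac1m}.
$$

**Proof** The vectors $w_l=\sum_i\sigma^l_iY^l_iX^l_i$ are bounded and independent. Because the signs are orthonormal,

$$
E\|w_l\|^2\le n
\qquad\text{and}\qquad
\sum_lE\langle u,w_l\rangle^2\le mn\lambda\quad\text{for }\|u\|\le1. \tag{1}
$$

On $\Theta$ we have $\sum_{l,i}\sigma^l_if^l_i=\sum_l\langle Tw_l,v^l\rangle\le\sum_l\|Tw_l\|$, so Lemma 3 gives

$$
E\,R(f)\le\sqrt{2\pi}\;E\,M(\mathbf w).
$$

Now $M(\mathbf w)$ is the supremum, over the unit ball, of the sum of the $m$ independent functions $u\mapsto|\langle u,w_l\rangle|$. Center these functions and apply Lemma 5 (i), then remove the absolute values by Lemma 5 (ii). This yields

$$
\begin{aligned}
E\,M(\mathbf w)&\le\sup_{\|u\|\le1}\sum_lE|\langle u,w_l\rangle|+2E\Big\|\sum_l\sigma_lw_l\Big\|\\
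&\le m\sqrt{n\lambda}+2\sqrt{mn}\\
&\le m\sqrt{5n}\,\sqrt{\lambda+1/m}.
\end{aligned}
$$

The second line follows from (1) and the Cauchy-Schwarz inequality, and the third from $a+2b\le\sqrt{5(a^2+b^2)}$. Finally, $\sqrt{10\pi}<6$. ■

## 5. Proof of the Multi-Task Bounds

For $\gamma>0$ define

$$
\Psi_\gamma=\sup_{(\mathbf v,T)\in\Theta}\big(E\,\hat{\mathrm{er}}_\gamma(\mathbf v,T)-\hat{\mathrm{er}}_\gamma(\mathbf v,T)\big).
$$

The function $\phi_\gamma$ takes values in $[0,1]$, so altering one example changes $\Psi_\gamma$ by at most $1/(mn)$. It equals 1 on $(-\infty,0]$, so $\mathrm{er}\le\hat{\mathrm{er}}_\gamma+\Psi_\gamma$ on $\Theta$. It is $1/\gamma$-Lipschitz, so Lemma 5 gives $E\Psi_\gamma\le E\,R(f)/(\gamma mn)$.

**Proof of Theorem 1** Put $A=\sqrt{(\|C\|_\infty+1/m)/n}$. Theorem 7 applies with $\lambda=\|C\|_\infty$ and gives $E\Psi_\gamma<6A/\gamma$. By Theorem 6, for $\eta\in(0,1)$ the inequality

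$$
\Psi_\gamma\le\frac{6A}\gamma+\sqrt{\frac{\ln(1/\eta)}{2mn}} \tag{2}
$$

fails with probability less than $\eta$. Let $\gamma_k=(3/4)^k$ and $\eta_k=\delta\gamma_k/3$. Since $\sum_{k\ge1}\eta_k=\delta$, with probability greater than $1-\delta$ inequality (2) holds for all the pairs $(\gamma_k,\eta_k)$ with $k\ge1$.

On this event take any $\mathbf v,T,\gamma$ as in the theorem. We may assume $\|T\|_{HS}<\infty$, since otherwise there is nothing to prove. Put $T'=T/\|T\|_{HS}$ and $s=\gamma/\|T\|_{HS}\in(0,1)$, and choose $k\ge1$ with $3s/4\le\gamma_k<s$. Rescaling $T$ does not change the classifiers, and $\phi_{\gamma_k}\le\phi_s$. Hence

$$
\mathrm{er}(\mathbf v,T)=\mathrm{er}(\mathbf v,T')
\le\hat{\mathrm{er}}_s(\mathbf v,T')+\Psi_{\gamma_k}
\le\hat{\mathrm{er}}_\gamma(\mathbf v,T)+\frac{8A}s+\sqrt{\frac{\ln\big(4/(\delta s)\big)}{2mn}},
$$

where we used $\hat{\mathrm{er}}_s(\mathbf v,T')=\hat{\mathrm{er}}_\gamma(\mathbf v,T)$, $6/\gamma_k\le8/s$ and $1/\eta_k\le4/(\delta s)$. This is the claim. ■

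**Proof of Theorem 2** For a fixed sample let $S:H\to\mathbb R^{mn}$ be the map $u\mapsto(\langle u,X^l_i\rangle)_{l,i}$. The Gramian is $SS^*$, so Theorem 7 applies to this sample with $\lambda=\|S\|_\infty^2/(mn)=\|\hat C(\mathbf X)\|_\infty/(mn)$. Writing $\hat A=\sqrt{(\lambda+1/m)/n}$ and using Lemma 5 (ii), we get

$$
R(\phi_\gamma\circ f)/(mn)\le6\hat A/\gamma\qquad\text{for every sample.}
$$

The random variable $\Psi_\gamma-R(\phi_\gamma\circ f)/(mn)$ has nonpositive expectation by Lemma 5 (i). It changes by at most $3/(mn)$ when one example is altered. By Theorem 6, the inequality

$$
\Psi_\gamma\le\frac{6\hat A}\gamma+\sqrt{\frac{9\ln(1/\eta)}{2mn}}
$$

therefore fails with probability at most $\eta$. Use it in place of (2) in the preceding proof, with $\eta_k=\delta\gamma_k/6$. Then $\sum_k\eta_k<\delta$ and $1/\eta_k\le8/(\delta s)$. ■

## 6. An Example

Suppose that the mixture of the input distributions is uniform on the unit sphere of a $k$-dimensional subspace. Then $C$ is $1/k$ times the projection onto that subspace, so $\|C\|_\infty=1/k$ and $\|C\|_{HS}=1/\sqrt k$. If $T$ is an orthogonal projection of rank $d$, the middle term in Theorem 1 is

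$$
\frac8{\gamma\sqrt n}\sqrt{\frac dk+\frac dm}.
$$

The usual bound for learning the tasks separately has a term of order $1/(\gamma\sqrt n)$. Theorem 1 thus shows a gain from sharing once $d\ll\min\{k,m\}$.

With $\|C\|_{HS}$ the ratio $d/k$ becomes $d/\sqrt k$, and a gain is visible only for $d\ll\min\{\sqrt k,m\}$. Maurer (2006a) reaches $d\ll k$ by a separate estimate, his inequality (3), whose corresponding term has order $(d/k+d/m)^{1/4}/(\gamma\sqrt n)$. The single argument above covers this range with the exponent $1/2$.

## Appendix

We prove Lemma 5 by replacing one summand at a time. For contraction this is the argument of Meir and Zhang (2003). The identity behind it also gives symmetrization, without a second sample.

For bounded functions $a,h$ on any set and a single sign $\sigma$,

$$
\begin{aligned}
E_\sigma\sup(a+2\sigma h)&=\sup\Big(\frac a2+h\Big)+\sup\Big(\frac a2-h\Big)\\
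&=\sup_{\theta,\theta'}\Big(\frac{a(\theta)+a(\theta')}2+|h(\theta)-h(\theta')|\Big).
\end{aligned}\tag{3}
$$

The absolute value may be inserted because $\theta$ and $\theta'$ can be exchanged.

(i) Let $a$ be fixed and $h$ random. Then

$$
\sup(a+h-Eh)\le\sup\Big(\frac a2+h\Big)+E\sup\Big(\frac a2-h\Big).
$$

Taking expectations and using the first line of (3) gives $E\sup(a+h-Eh)\le E\sup(a+2\sigma h)$. Apply this for $j=1,\dots,N$ in turn to replace $f_j-Ef_j$ by $2\sigma_jf_j$. At step $j$ the sum $a$ of the other terms is independent of $(f_j,\sigma_j)$, so it may be held fixed. The reversed statement follows from $R(-f)=R(f)$.

(ii) The second line of (3) shows that $E_\sigma\sup(a+2\sigma\,\psi\circ h)\le E_\sigma\sup(a+2\sigma Lh)$. Apply this for $j=1,\dots,N$ in turn, with the other signs held fixed, to replace $\psi\circ f_j$ by $Lf_j$. ■
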